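# A Short Proof that ExactDollarPartition is Strategyproof, using Thresholds and Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

ExactDollarPartition is a peer selection mechanism due to Aziz, Lev, Mattei, Rosenschein and Walsh. Their main theorem states that it is strategyproof. Nearly all of the work lies in showing that its apportionment rule, AllocationFromShares, gives every cluster of agents its exact share in expectation.

We give a short, self-contained proof for the same mechanism and the same rule, reading one line of its pseudocode as the authors' worked example does. Rounding all shares against a common random threshold gives the right expectations but may give the wrong total. We show that AllocationFromShares repairs this lottery by moving clusters from its largest outcome to its smallest, which changes no expectation. The argument covers all nonnegative real shares with integer sum. Strategyproofness follows when the clusters, review assignment and tie-breaking are independent of the reports and each cluster has at least as many members as there are winners.

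## 1. Introduction

A group that awards grants or prizes to its own members must ask the candidates to judge one another. It then needs a guarantee that nobody's reviews affect her own chance of winning. Aziz et al. [1] obtain this guarantee by dividing the agents into clusters and letting outsiders determine both a cluster's share of the prizes and the ranking within it.

The shares are fractional and must be rounded to integers with a fixed total. An agent can influence the shares of other clusters, so the rounding must not pass that influence back to her own. For this reason the strategyproofness theorem [1, Theorem 1] rests on the correctness of the rounding rule [1, Theorem 6].

The original correctness proof builds a lottery from nothing. It must show that no cluster is ever rounded up or down too often, that the algorithm never runs out of clusters, and that the accounts balance at the end. We instead begin with a complete lottery whose expectations are already correct, and observe that the algorithm only rearranges it.

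**Contributions.** First, we prove the apportionment theorem by a single induction, with no auxiliary lemmas (Theorem 2). Second, we deduce strategyproofness from a formula for each agent's selection probability (Theorem 1). The formula also gives the two monotonicity properties of [1], understood as statements about probabilities. Third, we show that the rule is not a form of systematic sampling, so the well-known short argument for that method does not apply to it (Proposition 3).

## 2. Discussion and Related Work

Selection by partitioning goes back to Alon et al. [2] and Holzman and Moulin [3]. The shares used in [1] are inspired by the impartial division of a dollar [4]. Olckers and Walsh [5] survey the area.

Rounding with a fixed total and prescribed expectations is known in statistics as unequal probability sampling. The shortest construction we know is Madow's systematic sampling [6], which Grimmett [7] proposed for apportionment. It remains the quickest way to obtain *some* valid rule, but substituting it changes the mechanism. Closer to AllocationFromShares are the box-emptying method of Hedayat, Lin and Stufken [8] and the splitting method of Deville and Tillé [9], which can build a lottery by subtracting one sample at a time. Recent work compares rounding rules by their joint selection probabilities [10, 11]. We know of no earlier correctness proof for AllocationFromShares itself other than the one in [1].

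Our ingredients are standard. Threshold rounding is the decomposition behind the Lovász extension [12]. Balancing two sets by moving elements between them is folklore, and filling a deficient outcome exactly from an oversized one is the idea of Walker's alias method [13]. The count relating marginals to set sizes appears, for sets of equal size, as [1, Lemma 2]. Our contribution is the observation that AllocationFromShares performs exactly these exchanges on the threshold lottery.

## 3. Setup

We must select $k$ of $n$ agents. The agents are partitioned into clusters $C_1,\dots,C_\ell$, and as in [1] we assume $k\le |C_i|$ for all $i$. Each agent $a$ reviews $m\ge1$ agents outside her cluster and reports a value $v_a(b)\ge0$ for each of them. These values are scaled to sum to $1$, with an absent or all-zero report replaced by equal values. Agents she does not review receive value $0$.

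The partition, the review assignment and the order used to break ties between agents are chosen independently of the reports. They may be random, in which case we condition on them throughout.

Following [1], the properties of a randomized mechanism refer to selection probabilities.

- **Strategyproofness:** an agent's selection probability does not depend on her report.
- **Monotonicity:** it does not fall if a reviewer raises her normalized value and raises nobody else's.
- **Committee monotonicity:** it does not fall if $k$ increases, within the range allowed above.

## 4. ExactDollarPartition

The mechanism [1, Algorithm 1] has three steps.

1. Give each agent $b$ the score $\sum_a v_a(b)$. Give each cluster $C_i$ the share $s_i$, equal to $k/n$ times the total score of its members. The shares sum to $k$.
2. Draw integers $(t_1,\dots,t_\ell)$ using AllocationFromShares$(s_1,\dots,s_\ell)$.
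3. Select the $t_i$ highest-scoring members of each $C_i$.

All we need about step 2 is that $t_i\in\{\lfloor s_i\rfloor,\lceil s_i\rceil\}$, that $\mathbb E[t_i]=s_i$ and that $\sum_i t_i=k$. This is Theorem 2, proved in the next section.

**Theorem 1.** *In the setting of Section 3, ExactDollarPartition selects exactly $k$ agents and is strategyproof. Moreover, no joint change of reports within a cluster affects the selection probability of any member of that cluster.*

*Proof.* Since $t_i\le k\le|C_i|$, step 3 selects $\sum_i t_i=k$ agents. The agent ranked $r$th in $C_i$ is selected exactly when $t_i\ge r$. By Theorem 2, this has probability

$$\min\{1,\ \max\{0,\ s_i-r+1\}\}.\tag{1}$$

Both $s_i$ and the ranking of $C_i$ are determined by reports from outside $C_i$. ∎

**Remark 1.** Formula (1) also gives both monotonicity properties. Suppose a reviewer raises the normalized value of $b\in C_i$ and of nobody else. Then $b$'s rank does not worsen. No other cluster's share rises, so $s_i$ does not fall. Increasing $k$ scales $s_i$ up and leaves the ranks unchanged.

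## 5. The Randomized Apportionment Rule

### 5.1. The Rule

Let $s_1,\dots,s_\ell\ge0$ have integer sum $k$. Write $f_i=s_i-\lfloor s_i\rfloor$, and number the clusters so that $f_1\le\dots\le f_\ell$, breaking ties in any way. The number of clusters to be rounded up is the integer

$$A=\sum_i f_i,\qquad 0\le A<\ell.$$

We describe an allocation by the set $S$ of clusters that it rounds up. The rule builds a list $D$ of weighted sets. At any time, $\bar p$ denotes the total weight in $D$, and $p_i$ the total weight of the sets in $D$ that contain $i$. The following is [1, Algorithm 2], with $L$ and $H$ for its variables *low* and *high*.

```
AllocationFromShares(s_1, …, s_ℓ)

L ← 1;  H ← ℓ;  α ← A;  D ← empty list
while L ≤ H:
    S ← {L, …, L+α−1} ∪ {H+1, …, ℓ}
    u ← f_L − p_L
    d ← (⌈s_H⌉ − s_H) − (p̄ − p_H)
    if α = 0:        w ← 1 − p̄;  H ← H − 1
    else if u < d:   w ← u;      L ← L + 1
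    else:            w ← d;      H ← H − 1;  α ← α − 1
    append S to D with weight w
draw S from D
return t_i = ⌈s_i⌉ for i in S, and t_i = ⌊s_i⌋ otherwise
```

**Remark 2.** Our $p_i$ is the quantity defined in line 2 of the original algorithm and used in [1, Example 2]. Line 24 of that algorithm updates it using $\alpha$, which must be read as the value at the start of the pass. If the already decremented value were used, the theorem would be false: on the shares $(1.1,2.1,1.3,1.7,1.8)$ of that example, cluster 3 would receive $1.2$ in expectation.

### 5.2. Repairing the Threshold Lottery

Call a lottery over sets of clusters *exact* if it contains each cluster $i$ with probability $f_i$. By linearity of expectation, **an exact lottery has mean size $A$**.

One exact lottery draws $x$ uniformly from $[0,1)$ and takes $\{i:f_i>x\}$. Its outcomes are the *tails*

$$T_j=\{j,\dots,\ell\},\qquad 1\le j\le\ell+1,$$

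where $T_{\ell+1}=\emptyset$. The tail $T_j$ has weight $f_j-f_{j-1}$, with $f_0=0$ and $f_{\ell+1}=1$. We call this the *threshold lottery*.

To repair its sizes, take equal weight from the largest and smallest remaining tails, as much as both can supply. Then move the first few clusters of the large tail to the small one, until the small one has size $A$. What is left of the large tail is again a tail, so the step can be repeated.

**Example 1.** Let $s=(0.1,0.2,0.4,0.6,0.7)$, so $A=2$. Each row shows the weights on the tails at the start of a pass, followed by the set and weight that the algorithm appends to $D$.

| Pass | $T_1$ | $T_2$ | $T_3$ | $T_4$ | $T_5$ | $T_6$ | $S$ | $w$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 0.1 | 0.1 | 0.2 | 0.2 | 0.1 | 0.3 | $\{1,2\}$ | 0.1 |
| 2 | | 0.1 | 0.3 | 0.2 | 0.1 | 0.2 | $\{2,3\}$ | 0.1 |
| 3 | | | 0.3 | 0.3 | 0.1 | 0.1 | $\{3,4\}$ | 0.1 |
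| 4 | | | 0.2 | 0.3 | 0.2 | | $\{3,5\}$ | 0.2 |
| 5 | | | 0 | 0.5 | | | $\{4,5\}$ | 0.5 |

Pass 4, for instance, takes weight $0.2$ from both $\{3,4,5\}$ and $\{5\}$. Moving cluster 3 across turns them into $\{4,5\}$ and $\{3,5\}$.

**Theorem 2.** *For all real shares $s_1,\dots,s_\ell\ge0$ with integer sum $k$, AllocationFromShares defines a probability distribution supported on at most $\ell$ allocations. Each of them has $t_i\in\{\lfloor s_i\rfloor,\lceil s_i\rceil\}$ and $\sum_i t_i=k$. Moreover, $\mathbb E[t_i]=s_i$ for every $i$.*

*Proof.* We show that the following holds initially and after every pass that begins with $\alpha\ge1$.

> $(*)$ The list $D$, together with some nonnegative weights $g_L,\dots,g_{H+1}$ on the tails $T_L,\dots,T_{H+1}$, is an exact lottery. Every set in $D$ has size $A$, and $|T_{H+1}|+\alpha=A<|T_L|$.

Since $|T_L|-|T_{H+1}|=H+1-L$, the last condition gives $L+\alpha\le H$. Initially $D$ is empty, and the threshold lottery establishes $(*)$.

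*A pass with $\alpha\ge1$.* First note that $f_H>0$, since otherwise $A=\sum_{i>H}f_i\le|T_{H+1}|=A-\alpha$. Thus $\lceil s_H\rceil-s_H=1-f_H$. Among the remaining tails, only $T_L$ contains $L$ and only $T_{H+1}$ omits $H$. Exactness therefore gives

$$u=g_L,\qquad d=g_{H+1},\qquad w=\min\{g_L,g_{H+1}\}\ge0.$$

Take weight $w$ from each of these two tails, and move the clusters $L,\dots,L+\alpha-1$ from the first to the second:

$$(T_L,\ T_{H+1})\ \longrightarrow\ (T_{L+\alpha},\ S).\tag{2}$$

Each cluster occurs equally often on the two sides, so the lottery stays exact. The set $S$ has size $|T_{H+1}|+\alpha=A$ and weight $w$, and it is precisely what the pass appends to $D$. The other weight $w$ goes to $T_{L+\alpha}$, which lies strictly between the two end tails because $L<L+\alpha\le H$. The algorithm then discards an end tail of weight zero:

- If $u\ge d$, it discards $T_{H+1}$. Decreasing both $H$ and $\alpha$ preserves $|T_{H+1}|+\alpha=A$.
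- If $u<d$, it discards $T_L$. The tail $T_{H+1}$ has size below $A$ and keeps positive weight. Since the mean size is $A$, some remaining tail has size above $A$, and so $|T_{L+1}|>A$.

In both cases $(*)$ is preserved.

*The first pass with $\alpha=0$.* Such a pass occurs, because each pass decreases $H-L$ by one while $(*)$ guarantees $L\le H$. At this pass $S=T_{H+1}$ has size $A$, as do the sets in $D$, and every other remaining tail is larger. Since the mean size is $A$, the larger tails have weight zero. So $T_{H+1}$ carries all of the remaining weight $1-\bar p$, which is the weight with which it is appended. Now $D$ is itself an exact lottery on sets of size $A$. Any later pass has $w=1-\bar p=0$, and there are $\ell$ passes in all.

A cluster with integer share has $f_i=0$, so it lies in no set of positive weight. Hence the drawn set $S$ gives $t_i=\lfloor s_i\rfloor+\mathbf 1[i\in S]$ for every $i$. It follows that $\sum_i t_i=\sum_i\lfloor s_i\rfloor+A=k$ and $\mathbb E[t_i]=\lfloor s_i\rfloor+f_i=s_i$. ∎

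## 6. Analytical Comparisons with Other Proofs

### 6.1. Comparison with Proofs by Subtraction

A proof that subtracts one set at a time, as in [1] or along the lines of [8, 9], must maintain

$$0\le f_i-p_i\le1-\bar p\qquad\text{for every cluster } i,$$

although the algorithm inspects only $L$ and $H$. In [1, Lemma 3] this is done by comparing the rounding histories of clusters below, between and above the two indices. An argument by contradiction then keeps $L+\alpha\le H$, and the last cluster is treated separately.

Our weights $g_j$ are the gaps between consecutive residuals $f_i-p_i$. Treating them as probabilities of tails removes the cluster-by-cluster bookkeeping: the weights sum to one and every marginal is correct at all times, by (2) alone. Tied shares and integer shares are covered by the same induction.

### 6.2. Comparison with Systematic Sampling

Systematic sampling [6, 7] lays half-open intervals of lengths $f_i$ end to end on $[0,A)$, in some order. It draws $x$ uniformly from $[0,1)$ and rounds up the clusters whose intervals meet $x+\mathbb Z$. One might hope to prove Theorem 2 by finding an order that reproduces AllocationFromShares. This is not possible in general.

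**Proposition 3.** *The lottery of Example 1 is not produced by systematic sampling in any order, nor by any mixture of orders.*

*Proof.* Only one exact lottery is supported on the five sets of Example 1. Indeed, $f_1$ and $f_2$ fix the weights of $\{1,2\}$ and $\{2,3\}$, and then $f_3,f_4,f_5$ fix the three pairwise sums of the other three weights. Every order gives an exact lottery, so it suffices to rule out a single order.

As $x$ travels around the circle $\mathbb R/\mathbb Z$, the sample changes only at the left endpoints of the five intervals. To obtain five different samples, these points must be distinct modulo $1$, and crossing one then replaces just one cluster. Each sample would thus share a cluster with at least two others. But $\{1,2\}$ meets only $\{2,3\}$. ∎

## 7. Conclusion

AllocationFromShares is threshold rounding followed by exchanges that equalize the sizes of the outcomes. The threshold supplies the correct expectations, and the exchanges preserve them. An agent's chance of selection therefore depends only on her cluster's share and her rank within it, and her own reviews affect neither.
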